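# The link function and the minimax rate of derivative tests in generalized additive models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider testing whether the $\nu$th derivative of one component of a generalized additive model vanishes, when the other components may be rough or multivariate. The response is bounded, the link is known and analytic, and the design density is known and bounded away from zero and infinity. The minimax separation rate over Hölder classes is determined for every such link. Let $\gamma$ be the smallest ratio of smoothness to dimension among the nuisance components. For variable selection ($\nu=1$), and for the identity and log links, the univariate rate holds for every $\gamma>0$. For $\nu\ge2$, which includes testing linearity, the logit link adds the term $n^{-4\gamma/(1+4\gamma)}$ to that rate, whereas the probit link adds only $n^{-5\gamma/(1+4\gamma)}$. Every link behaves in one of these three ways. The upper and lower bounds agree up to constants.

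*MSC:* primary 62G10; secondary 62G08; 62C20

*Keywords:* Derivative testing; Generalized additive models; Marginal integration; Minimax separation rate; Probit link; U-statistics

## 1. Introduction

Let $Y$ be a response, $X\in[0,1]$ a regressor of interest, and $Z=(Z_1,\dots,Z_q)$ the remaining regressors, arranged in groups $Z_l\in[0,1]^{d_l}$. A generalized additive model for $m(x,z)=E[Y\mid X=x,Z=z]$ is

$$G\{m(x,z)\}=f(x)+g(z),\qquad g(z)=\sum_{l=1}^q g_l(z_l),\tag{1}$$

with a known link $G$. Yang et al. (2003) proposed to test $f^{(\nu)}\equiv0$ by estimating $\int (f^{(\nu)})^2$ through marginal integration. The case $\nu=1$ is variable selection, and $\nu=2$ is a test of linearity. In their theory all components are smooth, and the link enters only the constants. In their simulations, however, a nontrivial link made estimation much less accurate. This suggests a question: can the link change the *rate* at which a nonzero derivative is detectable, and if so, which links are better?

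With smooth nuisance components, the univariate estimation rate is attainable for general links, see Horowitz and Mammen (2004). Tests on components were studied by Fan and Jiang (2005) for the identity link and by Härdle et al. (2004) for general links. Wahl (2014) and Gregory et al. (2021) allow complex nuisance components, but treat the identity link. With a nonlinear link, orthogonal procedures (Liu et al., 2021; Foster and Syrgkanis, 2023) leave a remainder of the order of the squared nuisance error. If $g_l$ has Hölder smoothness $s_l$, this order is $n^{-2\gamma/(1+2\gamma)}$, where

$$\gamma=\min_l s_l/d_l .$$

Small values of $\gamma$ arise as soon as several regressors are grouped together.

We answer the question for bounded responses, analytic links and a known design density. Let $f$ have smoothness $\beta>\nu$, and put

$$H=G^{-1},\qquad \kappa=H''/H',\qquad r_n=n^{-2(\beta-\nu)/(4\beta+1)},\qquad \lambda_n=n^{-\gamma/(1+4\gamma)} .$$

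Here $r_n$ is the testing rate when $g$ is known, compare Ingster (1993). We show that the minimax separation rate for the $L^2$ norm of $f^{(\nu)}$ is

$$\rho_n=\begin{cases} r_n, & \nu=1,\text{ or }\kappa\text{ constant}\quad\text{(type I)},\\ r_n+\lambda_n^5, & \nu\ge2,\ \kappa\text{ affine and not constant}\quad\text{(type II)},\\ r_n+\lambda_n^4, & \nu\ge2,\ \kappa\text{ not affine}\quad\text{(type III)}.\end{cases}\tag{2}$$

The identity and log links have constant $\kappa$. The probit link has $\kappa(t)=-t$. For the logit, complementary log–log and Cauchy links, $\kappa$ is not affine. Thus logit and probit models, often regarded as interchangeable, can have different rates for testing linearity.

To see where the three types come from, let $V$ be a small centered fluctuation of $g$ that the data cannot resolve. It changes a predictor value $t$ into

$$G\{EH(t+V)\}=t+\tfrac12\kappa(t)EV^2+\tfrac16(\kappa^2+\kappa')(t)EV^3+\cdots .\tag{3}$$

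For type III the second moment already raises the degree of a polynomial. For type II the third moment is the first to do so. These features of links are known from the study of omitted covariates and random effects: see Gail et al. (1984) for the identity and log links, and Zeger et al. (1988) for the probit link.

The term $\lambda_n^4$ is the familiar rate for quadratic functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995) and for variance estimation under random design (Shen et al., 2020). Our main contribution is the classification (2) with its intermediate case $\lambda_n^5$, which cannot be read off from (3). The optimal test combines very close pairs of design points with a third, more distant point. The lower bound superposes perturbations on about $\log n$ scales.

Several tools are borrowed. The bias corrections are U-statistics of the kind developed by Kerkyacharian and Picard (1996) and Robins et al. (2008). The lower bounds use bounded variables with Gaussian moments and the sparsity of close design points, as in Wang et al. (2008) and Shen et al. (2020). Two-scale estimators and moment matching also appear in recent work on variance estimation under rough designs (Dobriban et al., 2026; Aronow and Lopatto, 2026).

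Section 2 gives the assumptions and estimates the bias caused by the link. Section 3 contains the test and the minimax theorems, and Section 4 discusses their scope. The proofs are in the appendix.

## 2. Estimation of the marginal integral and its bias

Let $(X_i,Z_i,Y_i)$, $i=1,\dots,n$, be i.i.d. from model (1), and fix an integer $\nu\ge1$. The $C^s$ norm is the maximum of the sup norms of the derivatives of order less than $s$ and of the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the highest of them. We assume the following, with all constants fixed and known.

- **(A1)** $\|f\|_{C^\beta}\le L$ with $\beta>\nu$, and $\|g_l\|_{C^{s_l}}\le L$ with $s_l>0$, for $1\le l\le q$, where $q\ge1$.
- **(A2)** $H$ is real analytic with $H'>0$ on an open interval containing $\mathcal I=[-(q+1)L,(q+1)L]$.
- **(A3)** $y_0\le Y\le y_1$, where $H(\mathcal I)\subset(y_0,y_1)$. Apart from its mean, the conditional law of $Y$ is arbitrary.
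- **(A4)** $(X,Z)$ has a known density $\varphi$ on the unit cube, bounded away from zero and infinity.

The regressors may be dependent, and $\varphi$ need not be smooth. Integrals are with respect to Lebesgue measure, $\|\cdot\|$ is the $L^2$ norm, and $\|v\|_\nu=\sum_{j\le\nu}\|v^{(j)}\|$. Let $\mathcal P$ be the space of polynomials on $[0,1]$ of degree less than $\nu$ with integral zero, and $\Pi$ the orthogonal projection onto it. An integral operator and its kernel are denoted by the same symbol.

The construction of the test uses three conventions.

1. We center $f$, moving the constant to $g_1$. We replace $\gamma$ by $\min(\gamma,1/6)$ for type II and by $\min(\gamma,1/4)$ otherwise, and then $s_l$ by $\gamma d_l$. This multiplies the Hölder radii by at most a constant and does not change the order of $\rho_n$.
2. The sample is split into a fixed number of equal parts, and every step uses a new part. We write $n$ for the size of a part.
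3. We put $a=\|f^{(\nu)}\|$ and $\eta=\lambda_n+a$. All $O_p$ and $o_p$ terms are uniform over the laws satisfying A1–A4 with $a\le a_n$, where $a_n\to0$ is any given sequence.

**Lemma 1.** *There are estimators $\hat p\in\mathcal P$ and $\hat g=\sum_l\hat g_l$, with each $\hat g_l$ in a fixed $C^{s_l}$ ball, such that $e=f-\hat p$ and $u=g-\hat g$ satisfy*

$$\|e\|_\nu+\|u\|_\infty=O_p(\eta).\tag{4}$$

Given any pilot estimators with these properties, put $\ell(x,z)=\hat p(x)+\hat g(z)$ and

$$\xi_i=\frac{Y_i-H\{\ell(X_i,Z_i)\}}{H'\{\ell(X_i,Z_i)\}\,\varphi(X_i,Z_i)},\qquad \omega=\frac{H(\ell+u+e)-H(\ell)}{H'(\ell)},\qquad \omega_0=\frac{H(\ell+u)-H(\ell)}{H'(\ell)} .$$

These are well defined with probability tending to one; otherwise all statistics are set to zero. Given the pilots, $E\{\xi_i\phi(X_i,Z_i)\}=\iint\phi\,\omega$ for bounded $\phi$. So the $\xi_i$ give direct access to the marginal integral $F(x)=\int\omega(x,z)\,dz$. The bias caused by the link is $B(x)=\int\omega_0(x,z)\,dz$.

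**Lemma 2.** *Under (4), $\|F-e-B\|_\nu=O_p(\eta\|e\|_\nu)$ and $\|F\|_{C^\beta}=O_p(1)$. For type I the function $B$ is constant.*

For the other types we estimate $B$. Given $N\ge1$, take for each $l$ the finest dyadic partition of $[0,1]^{d_l}$ into at most $N$ equal cubes. Let $P_N$ be the orthogonal projection onto the sums $\sum_l v_l(z_l)$ in which $v_l$ is a polynomial of degree at most $2\lceil s_l\rceil$ on each cube. Let $\bar P$ be the same projection with $N=n$ and degrees $\lceil s_l\rceil$.

For a known bounded function $\phi$, write $[\phi](z)=\int\phi(t,z)\omega(t,z)\,dt$. An integral

$$\int[\phi_0]\prod_{k=1}^jP_{N_k}[\phi_k]\,dz,\qquad j=1,2,\tag{5}$$

is estimated without bias by the average over distinct indices $i_0,\dots,i_j$ of

$$\xi_{i_0}\phi_0(X_{i_0},Z_{i_0})\prod_{k=1}^j\xi_{i_k}\phi_k(X_{i_k},Z_{i_k})\,P_{N_k}(Z_{i_0},Z_{i_k}).$$

We call this the U-statistic of (5), and extend the term to linear combinations. Any $P_{N_k}$ may be replaced by $\bar P$, in which case $N_k=n$.

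*The general correction.* Put $c_j=H^{(j)}(\ell)/\{j!H'(\ell)\}$ for $j=2,3$, and $\bar c_2(z)=\int c_2(x,z)\,dx$ and $w=[1]$. Take $N=n^2\lambda_n^8$ and $N'=(nN)^{1/2}$. Let $\hat B(x)$ be the U-statistic of

$$\int\Big\{c_2w\,P_Nw+(c_3-c_2\bar c_2)\,w\,(P_{N'}w)^2-\bar c_2w\,P_{N'}w\,P_{N'}(c_2w)\Big\}dz,\tag{6}$$

where $x$ is held fixed in $c_2$ and $c_3$.

*The correction for type II.* Let $\kappa(t)=At+A_0$. Write $A\hat p=bp_*$ with $b\ge0$, $p_*\in\mathcal P$ and $\|p_*\|=1$, and put $\kappa_0(z)=A\hat g(z)+A_0$. Let $D_0,\dots,D_3$ be the basis dual to $1,p_*,p_*^2,p_*^3$ in their span in $L^2[0,1]$, and put $v_k=[D_k]$. Take $N=n^2\lambda_n^{10}$ and define

$$\Lambda_2(v,v')=\int v\,(P_Nv'+2\bar Pv'),\qquad \Lambda_3(v,v',v'')=\int v\,P_Nv'\,\bar Pv'',$$

$$\Theta_2=\Lambda_2(2bv_1-4\kappa_0v_2,\,v_0)-2\Lambda_2(v_1,\kappa_0v_1),$$

$$\Theta_3=b^2\Lambda_3(v_0,v_0,v_0)-b\{\Lambda_3(\kappa_0v_1,v_0,v_0)+\Lambda_3(v_0,\kappa_0v_1,v_0)+\Lambda_3(v_0,v_0,\kappa_0v_1)\}.$$

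With $c_4=\kappa_0p_*^2/8+bp_*^3/24$, let $\tilde B(x)$ be the U-statistic of

$$\tfrac16p_*(x)^2(\Theta_2-2\Theta_3)+6\int c_4(x,z)\,v_2\,P_Nv_0\,dz.\tag{7}$$

The weights $D_1$ and $D_2$ use the variation of $X$ to extract $u^2$ and $u^3$ from a single observation. This is why one very close pair suffices for a cubic functional.

**Theorem 1.** *Under A1–A4, for pilots with the properties in Lemma 1,*

$$\inf_{c\in\mathbb R}\|\hat B-B-c\|_\nu=O_p(\eta^4+\eta\|e\|_\nu).$$

*For type II, moreover,*

$$\|\tilde B^{(\nu)}-B^{(\nu)}\|=O_p(\eta^5+\eta\|e\|_\nu).$$

## 3. Testing hypotheses on derivatives

We test

$$\mathrm H_0:\ f^{(\nu)}\equiv0\qquad\text{vs.}\qquad \mathrm H_1(\rho):\ \|f^{(\nu)}\|\ge\rho .$$

Let $\mathcal R_n(\rho)$ be the infimum over all tests of the sum of the two maximal error probabilities under A1–A4.

For type I set $\hat B=0$. Starting from Lemma 1 and keeping $\hat g$ fixed, apply $\lceil(1+4\gamma)/(2\gamma)\rceil$ times the update

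$$\hat p\ \longleftarrow\ \hat p+\frac1n\sum_i\xi_i\,\Pi(\cdot,X_i)-\Pi\hat B.\tag{8}$$

With the final $\hat p$, let $B^*$ be $0$, $\tilde B$ or $\hat B$ for type I, II or III, respectively.

Put $N_0=\lceil n^{2/(4\beta+1)}\rceil$. Let $\mathcal A$ be the operator that projects onto piecewise polynomials of degree $\lceil\beta\rceil$ on $N_0$ equal intervals and then takes the $\nu$th derivative on each interval. The test statistic is

$$T=\frac1{n(n-1)}\sum_{i\ne j}\int\zeta_i(x)\zeta_j(x)\,dx,\qquad \zeta_i=\xi_i\,\mathcal A(\cdot,X_i)-B^{*(\nu)}.$$

**Theorem 2.** *Under A1–A4, uniformly over $\|f^{(\nu)}\|\le a_n\to0$,*

$$\max(T,0)^{1/2}=\|f^{(\nu)}\|\{1+o_p(1)\}+O_p(\rho_n).\tag{9}$$

*For every $\alpha\in(0,1)$ there is $C<\infty$ with $\limsup_n\mathcal R_n(C\rho_n)\le\alpha$.*

The test rejects when $T$ exceeds a constant multiple of $\rho_n^2$, or when a preliminary consistent estimate of $\|f^{(\nu)}\|$ is not small. The next theorem shows that its rate cannot be improved.

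**Theorem 3.** *Under A1–A4, for every $\alpha\in(0,1)$ there is $c>0$ with $\liminf_n\mathcal R_n(c\rho_n)\ge1-\alpha$. This holds for each $\varphi$ in A4, and also when $Y$ is known to take only the values $y_0$ and $y_1$.*

In particular, the lower bounds apply to binary responses with independent uniform regressors, where there is no confounding. Comparing the exponents in (2) gives the following.

**Corollary 1.** *Under A1–A4, the univariate rate $r_n$ is always attained for type I. For the other types it is attained if and only if*

$$\gamma\ge\frac{2(\beta-\nu)}{12\beta+8\nu+5}\quad\text{(type II)},\qquad\gamma\ge\frac{\beta-\nu}{4\beta+4\nu+2}\quad\text{(type III)}.$$

As $\beta\to\infty$ these thresholds tend to $1/6$ and $1/4$. For an example, consider testing linearity with $\beta=5$ and Lipschitz nuisance components. The univariate rate tolerates groups of up to 10 regressors under the logit link, up to 13 under the probit link, and of any fixed size under the log link.

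## 4. Discussion of the assumptions

The density need not be known exactly. Suppose it is replaced by an estimate from a separate part of the sample such that

$$\sup_z\|\varphi(\cdot,z)/\hat\varphi(\cdot,z)-1\|_{C^\beta}=O_p(n^{-1/2}/\lambda_n),$$

with $\lambda_n$ as in Section 2. Standard estimators achieve this when $\varphi$ has sufficiently many bounded derivatives. Since $\lambda_n\ge n^{-1/8}$, the additional bias in the proof of Lemma 1 is $O_p(\lambda_n)$. In the later steps $\omega$ is replaced by $\omega\varphi/\hat\varphi$. This changes $F$ in $\|\cdot\|_\nu$, and every $[\phi]$ in the sup norm, by $O_p(\eta n^{-1/2}/\lambda_n)=O_p(n^{-1/2})+o_p(a)$. Hence Theorem 2 remains valid. We make no claim about the exact rate for a rough unknown density.

Theorem 3 uses only the component attaining $\gamma$, and Theorem 2 shows that a fixed number of further components does not affect the rate. The procedure requires the smoothness indices. Adaptation, exact constants and the calibration of $T$ in finite samples are not treated here.

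## Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line.

### A.1. Upper bounds

Let $E_l$ denote integration over all variables except $z_l$, and let $P_N^l$ be the piecewise polynomial projection in $z_l$. Then

$$P_Nv=\sum_lP_N^lE_lv-(q-1)\int v.$$

Let $P_\infty$ be the same expression without the $P_N^l$; it is the projection onto all additive functions. These operators and $\bar P$ are uniformly bounded in the sup norm.

Let $|v|_*$ be the supremum of the $C^{s_l}$ norms of the sections $z_l\mapsto v(z)$, over $l$ and over the other variables. Taylor's formula and the standard product inequality for Hölder norms give

$$\|(I-P_N^l)E_lv\|_\infty\le CN^{-\gamma}|v|_*,\qquad |vv'|_*\le C(\|v\|_\infty|v'|_*+|v|_*\|v'\|_\infty).\tag{A.1}$$

**Proof of Lemma 1.** Put $p=\Pi f$. By Poincaré's inequality, $\|f-p\|_\nu\le Ca$. Let $\mathcal Q$ be the orthogonal projection of $L^2(dx\,dz)$ onto the sum of $\mathcal P$ and the additive functions of $z$. With $N=n^{1/(1+4\gamma)}$, set

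$$\hat\theta(x,z)=\frac1n\sum_i\frac{Y_i}{\varphi(X_i,Z_i)}\{\Pi(x,X_i)+P_N(z,Z_i)\}.$$

As an estimator of $\mathcal Qm$, it has bias $O(N^{-\gamma})=O(\lambda_n)$ in the sup norm. Bernstein's inequality for its $O(N)$ coefficients bounds the stochastic error by $O_p\{(N\log n/n)^{1/2}\}=o_p(\lambda_n)$.

Fix a compact neighborhood $\mathcal I'$ of $\mathcal I$ inside the interval in A2. Let $(\hat p,\hat g)$ minimize $\|\hat\theta-\mathcal QH(\tilde p+\tilde g)\|_\infty$ over $\tilde p\in\mathcal P$ and $\tilde g_l$ in the Hölder balls, subject to $\tilde p+\tilde g$ taking values in $\mathcal I'$. For large $n$ the pair $(p,g)$ is admissible.

Put $v=\hat p+\hat g-p-g$. Then $H(\hat p+\hat g)-H(p+g)=Wv$ with $c\le W\le C$, and

$$\delta:=\|\mathcal Q(Wv)\|_\infty=O_p(\eta).$$

Since $\mathcal Qv=v$, we have $c\|v\|^2\le\iint Wv^2\le\delta\|v\|$. Write $v=v_0(x)+\sum_lv_l(z_l)$, with $v_0$ a polynomial and the other terms centered. The terms are orthogonal, so each has $L^2$ norm at most $C\delta$.

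For $l\ge1$,

$$v_lE_lW=E_l\mathcal Q(Wv)-E_l\{W(v-v_l)\}.$$

The right side is bounded by $C\delta$, because $v-v_l$ does not depend on $z_l$. Hence $\|v_l\|_\infty\le C\delta$. All norms of $v_0$ are equivalent, and (4) follows. □

In the following proofs we condition on the pilots and work on the event $\|e\|_\nu+\|u\|_\infty\le C\eta$. Note that $|u|_*\le C$.

**Proof of Lemma 2.** We have

$$\omega-\omega_0-e=e\int_0^1\Big\{\frac{H'(\ell+u+te)}{H'(\ell)}-1\Big\}dt.$$

For each $z$, the expression in braces is $u+te$ times a function of $x$ with bounded derivatives up to order $\nu$. The norm $\|\cdot\|_\nu$ is submultiplicative up to a constant, which gives the first claim. The second holds because $\omega=\{H(f+g)-H(\ell)\}/H'(\ell)$.

Finally,

$$\omega_0=\int_0^u\exp\Big\{\int_0^t\kappa(\ell+t')\,dt'\Big\}dt.\tag{A.2}$$

This does not depend on $x$ if $\kappa$ is constant. The same is true if $\nu=1$, since then $\hat p=0$. □

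**Lemma A.1.**

*(a) If the $\phi_k$ are bounded and all $N_k\ge n$, the U-statistic of (5) has variance at most $Cn^{-1}\prod_{k=1}^j(N_k/n)$.*

*(b) $\big|\int v\,(P_\infty-P_N)v'\big|\le CN^{-2\gamma}|v|_*|v'|_*$.*

*(c) If $u$ is additive, $|u|_*\le C$ and $N\ge n$, then*

$$\int u^3=\Lambda_2(u^2,u)-2\Lambda_3(u,u,u)+O(n^{-\gamma}N^{-2\gamma}).$$

**Proof.** (a) The $\xi_i$ are bounded, and

$$|P_N(z,z')|\le C+CN\sum_l\mathbf 1\{z_l,z_l'\text{ lie in the same cube}\}.$$

The partitions are nested and $\varphi$ is bounded. For $j=2$, the conditional expectations of the kernel given one, two and three observations therefore have second moments at most $C$, $C\max_kN_k$ and $CN_1N_2$. Hoeffding's variance formula gives the claim. The case $j=1$ is the same.

(b) The integral equals $\sum_l\int\{(I-P_N^l)E_lv\}\{(I-P_N^l)E_lv'\}$. Apply (A.1).

(c) The error is

$$\int(u-P_Nu)\{(u-\bar Pu)^2-(\bar Pu)^2\},\qquad u-P_Nu=\sum_l(I-P_N^l)E_lu.$$

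Fix $l$ and all variables except $z_l$. On each cube of the fine partition, $\bar Pu$ is a polynomial of degree at most $\lceil s_l\rceil$. The function $u-\bar Pu$ is $O(n^{-\gamma})$ and lies within $O(N^{-\gamma})$ of such a polynomial. So the expression in braces is within $O(n^{-\gamma}N^{-\gamma})$ of a piecewise polynomial of degree at most $2\lceil s_l\rceil$. The function $(I-P_N^l)E_lu$ is orthogonal to that piecewise polynomial and is $O(N^{-\gamma})$. □

**Proof of Theorem 1.** Every $[\phi]$ is $O(\eta)$, and it changes by $O(\|e\|_\nu)$ when $\omega$ is replaced by $\omega_0$. Every term of (6) and (7) has at least two such factors. We may therefore compute the biases with $\omega_0$, at a cost $O(\eta\|e\|_\nu)$.

The bounds below are uniform in $x$. They also hold for the first $\nu$ derivatives in $x$, since these derivatives of $c_2,c_3,c_4$ are bounded in $|\cdot|_*$. We use the relation $n^{-\gamma}=\lambda_n^{1+4\gamma}$.

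*The estimator $\hat B$.* Since $\gamma\le1/4$, we have $N\ge N'\ge n$. Also $N^{-2\gamma}=\lambda_n^4$ and $N'^{-2\gamma}\le\lambda_n^3$. By Lemma A.1(a) the variance is $O(N/n^2)=O(\lambda_n^8)$.

Taylor's formula gives

$$B=\int u+\int c_2u^2+\int c_3u^3+O(\eta^4),\qquad w=u+\bar c_2u^2+O(\eta^3).$$

By the symmetry of $P_N$ and Lemma A.1(b),

$$\int c_2w\,P_Nw=\int c_2u^2+\int c_2\bar c_2u^3+\int\bar c_2u^2P_\infty(c_2u)+O(\eta^4).\tag{A.3}$$

For the cubic terms, let $|\phi|_*,|\phi'|_*\le C$, and put $v=P_\infty(\phi'u)$, $r=u-P_{N'}u$ and $r'=v-P_{N'}(\phi'u)$. Then

$$\int\phi u\,P_{N'}u\,P_{N'}(\phi'u)=\int\phi u^2v-\int r\,\phi uv-\int r'\phi u^2+\int\phi u\,rr'.$$

By (A.1), $|\phi uv|_*+|\phi u^2|_*\le C\eta$. Hence the last three integrals are $O(\eta N'^{-2\gamma})=O(\eta^4)$. The two cubic terms of (6) thus sum to

$$\int(c_3-c_2\bar c_2)u^3-\int\bar c_2u^2P_\infty(c_2u)+O(\eta^4).$$

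Adding (A.3) shows that (6) equals $B-\int u+O(\eta^4)$.

*The estimator $\tilde B$.* Since $\gamma\le1/6$, we have $N\ge n$. Also $n^{-\gamma}N^{-2\gamma}=\lambda_n^5$ and $N^{-2\gamma}\le\lambda_n^3$. The Gram determinant of $1,p_*,p_*^2,p_*^3$ is continuous and positive on the unit sphere of $\mathcal P$. So the $D_k$ are uniformly bounded, however small $b$ is. By Lemma A.1(a) the variance is $O(N/n^2)=O(\lambda_n^{10})$.

As $\kappa(\ell)=bp_*+\kappa_0$, formula (A.2) gives

$$\omega_0=\sum_{k=0}^3b^kp_*^kW_k+O(\eta^5),\qquad W_k(z)=\int_0^{u(z)}\frac{t^k}{k!}e^{\kappa_0t+At^2/2}\,dt.$$

Hence $v_k=b^kW_k+O(\eta^5)$. Also, up to a polynomial of degree less than $\nu$,

$$B=\tfrac16p_*^2\,b^2\!\int u^3+b^2\!\int c_4u^4+O(\eta^5).\tag{A.4}$$

Expanding the $W_k$ yields

$$u=W_0-\kappa_0W_1+O(\eta^3),\qquad u^2=2W_1-4\kappa_0W_2+O(\eta^4),\qquad u^3=6W_2+O(\eta^4).$$

Insert these in the multilinear forms and use $W_k=O(\eta^{k+1})$. This gives

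$$\Theta_2=b^2\Lambda_2(u^2,u)+O(\eta^5),\qquad \Theta_3=b^2\Lambda_3(u,u,u)+O(\eta^5).$$

By Lemma A.1(c), $\Theta_2-2\Theta_3=b^2\int u^3+O(\eta^5)$. Since $|c_4u^3|_*\le C\eta^2$, Lemma A.1(b) gives

$$6\int c_4v_2P_Nv_0=b^2\!\int c_4u^3P_Nu+O(\eta^5)=b^2\!\int c_4u^4+O(\eta^5).$$

Comparison with (A.4) completes the proof. □

**Proof of Theorem 2.** The average in (8) equals $\Pi F+O_p(n^{-1/2})$. By Lemma 2 and Theorem 1, one update gives

$$\|e_{\rm new}\|_\nu=O_p(a+n^{-1/2}+\eta^4+\eta\|e\|_\nu),$$

without the term $\eta^4$ for type I. In particular (4) is preserved. The number $k$ of updates satisfies $\lambda_n^k\le n^{-1/2}$. So the final error is $\|e\|_\nu=O_p(a+n^{-1/2}+\lambda_n^4)$, without the term $\lambda_n^4$ for type I.

Since $e^{(\nu)}=f^{(\nu)}$, another application of Lemma 2 and Theorem 1 gives, for all three types,

$$\|F^{(\nu)}-B^{*(\nu)}-f^{(\nu)}\|=O_p(\rho_n)+o_p(a).$$

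Condition on all earlier parts of the sample. The $\zeta_i$ are then i.i.d. with mean $\mu=\mathcal AF-B^{*(\nu)}$. Taylor's formula on each interval gives $\|\mathcal AF-F^{(\nu)}\|=O_p(N_0^{\nu-\beta})=O_p(r_n)$. Hence $\|\mu\|=a\{1+o_p(1)\}+O_p(\rho_n)$.

The covariance operator $\Sigma$ of $\zeta_i$ has rank at most $CN_0$ and norm at most $C\|\mathcal A\|^2\le CN_0^{2\nu}$. Therefore $ET=\|\mu\|^2$ and

$$\operatorname{Var}T=\frac4n\langle\Sigma\mu,\mu\rangle+\frac{2\operatorname{tr}\Sigma^2}{n(n-1)}\le C\Big(\frac{N_0^{2\nu}}n\|\mu\|^2+\frac{N_0^{4\nu+1}}{n^2}\Big)\le C(r_n^2\|\mu\|^2+r_n^4).$$

This proves (9).

It remains to detect distant alternatives. Let $(\check f,\check g)$ be the least squares estimator over the class in A1. This class is compact in the sup norm, so $H(\check f+\check g)$ is uniformly consistent in $L^2$. Hence $\check f$ is uniformly consistent up to a constant. Since $\beta>\nu$, compactness shows that $\check f^{(\nu)}$ is uniformly consistent too.

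Choose $a_n\to0$ such that $P(\|\check f^{(\nu)}-f^{(\nu)}\|\ge a_n/2)\to0$ uniformly over the whole model. Reject if $\|\check f^{(\nu)}\|>a_n/2$ or $T>C'\rho_n^2$. The first rule has vanishing level and detects all alternatives with $a>a_n$. By (9), the second rule handles $\mathrm H_0$ and $C\rho_n\le a\le a_n$, if first $C'$ and then $C$ are taken large. □

### A.2. Lower bounds

Here $\gamma$ and the $s_l$ have their original values. An affine change of $Y$ and $H$ leaves $\kappa$ unchanged, so we take $Y\in\{0,1\}$. Only a group attaining $\gamma$ is used. We write $z\in[0,1]^d$ for its variable and $s$ for its smoothness, and measure distances in the sup norm.

The sum of the error probabilities of a test is at least one minus the Hellinger distance between any null mixture and any alternative mixture. We make this distance small.

Say that a random field has *range* $R$ if its restrictions to sets at mutual distances at least $R$ are independent. Join two observations if $|Z_i-Z_j|<R$, and call the connected components *clusters*. Given a set $\mathcal E_2$ of pairs and a set $\mathcal E_3$ of triples of points of $[0,1]^d$, call a cluster *exceptional* if some of its distinct observations form such a pair or triple. We write $|\mathcal E_k|$ for Lebesgue measure.

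**Lemma A.2.** *Consider two priors on the model, each with a fixed $f$ and a random $g$ of range $R$. Suppose that, given the design, the two probabilities of any outcome on a cluster of size $j$ differ by at most $C_0^j\tau$ if the cluster is exceptional, and by at most $C_0^j\delta$ otherwise. If $nR^d$ is below a constant depending only on $C_0$ and the model, the squared Hellinger distance between the mixtures is at most*

$$C\{n\delta^2+\tau^2(n^2|\mathcal E_2|+n^3|\mathcal E_3|)\}.$$

**Proof.** Given the design, the clusters are independent, and each outcome on a cluster of size $j$ has probability at least $c^j$. Such a cluster therefore contributes at most $C_1^j\tau^2$ or $C_1^j\delta^2$ to the squared distance.

Fix the positions of $k\le3$ observations, and let $S$ be the union of their clusters. There are $k(k+i)^{i-1}$ forests with these $k$ roots and $i$ further labeled vertices. Hence

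$$P(|S|=k+i)\le\binom ni k(k+i)^{i-1}(CR^d)^i\le C(C'nR^d)^i.$$

For small $nR^d$ this gives $EC_1^{|S|}\le C$. Now sum over single observations, over pairs falling in $\mathcal E_2$, and over triples falling in $\mathcal E_3$. □

Fix smooth functions $\psi,\chi:\mathbb R^d\to[0,1]$. The function $\psi$ vanishes outside $(-1,1)^d$ and satisfies $\sum_{i\in\mathbb Z^d}\psi(z-i)=1$. The function $\chi$ equals one on $[-2,2]^d$ and vanishes outside $(-3,3)^d$. For $0<h\le1$ define the random phase

$$\vartheta(z)=\sum_{i\in\mathbb Z^d}\upsilon_i\,\chi(z/h-i),\qquad \upsilon_i\text{ i.i.d. uniform on }[0,2\pi].\tag{A.5}$$

At every $z$ some coefficient equals one, so $\vartheta(z)$ is uniform modulo $2\pi$. The field has range $6h$, and its derivatives of order $j$ are $O(h^{-j})$.

The next two lemmas are needed only for type II. The first constructs two smooth fields which, on most of the sample, differ only by a third cumulant at each single point.

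**Lemma A.3.** *Fix an integer $K\ge1$. There is $c>0$ such that, for $0<h\le\bar h\le1$ and $0<\tau\le c\,\bar h^sh^{2s}$, there are random fields $U^+,U^-$ with the following properties.*

*(a) $|U^\pm|\le\bar h^s$ and $\|U^\pm\|_{C^s}\le L/2$. The derivatives of order $j\le\lceil s\rceil$ are $O(h^{-j})$, and the range is $C\bar h$.*

*(b) For any points $z_1,\dots,z_j$, up to terms of degree greater than $4K$ in $t$,*

$$\log Ee^{\sum t_iU^+(z_i)}-\log Ee^{\sum t_iU^-(z_i)}=\tau\,\Gamma(t),$$

*where $\Gamma$ is a cubic form with uniformly bounded coefficients.*

*(c) There are sets with $|\mathcal E_2|\le Ch^d$ and $|\mathcal E_3|\le C(h\bar h)^d$ such that $\Gamma(t)=\sum_it_i^3$ whenever the points include no pair from $\mathcal E_2$ and no triple from $\mathcal E_3$.*

**Proof.** *Kernels.* Call a function an $r$-kernel if it has the form $\sum_\iota a_\iota(z)b_\iota(z')$, where $a_\iota$ and $b_\iota$ are supported in a common cube of side $Cr$, their derivatives of order $j$ are $O(r^{-j})$, and the cubes have bounded overlap. Sums and products of two $r$-kernels are $r$-kernels. Put

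$$k_r(z,z')=\frac12\sum_{i\in\mathbb Z^d}\{\psi(z/r-i)\chi(z'/r-i)+\chi(z/r-i)\psi(z'/r-i)\}.$$

This $r$-kernel is symmetric. It equals one if $|z-z'|\le r$ and zero if $|z-z'|\ge4r$.

*The cubic form.* Let $h_i=4^ih$ and $\bar h_i=8^{-i}\bar h$, and let $J$ be the first $i\ge0$ with $\bar h_i<4h_{i+1}$. Then $h_J/2\le\bar h_J<16h_J$ and $h_J\le\bar h$. Put $Q_i=(2k_{h_i}+k_{h_i}^2)/3$ and

$$\Gamma(z,z',z'')=\frac32\sum_{i<J}(Q_i-Q_{i+1})(z,z')\,k_{\bar h_i}(z,z'')+k_{h_J}(z,z')\,k_{h_J}(z,z'').\tag{A.6}$$

Let $\Gamma(t)=\sum_{i,i',i''}\Gamma(z_i,z_{i'},z_{i''})t_it_{i'}t_{i''}$. The $i$th summand of (A.6) vanishes unless $h_i<|z-z'|<4h_{i+1}$, so $\Gamma$ is bounded. Clearly $\Gamma(z,z,z)=1$.

For $i<J$, the kernel $k_{\bar h_i}$ equals one on the support of $Q_i-Q_{i+1}$. The sums therefore telescope, and with all kernels evaluated at $(z,z')$,

$$\Gamma(z,z,z')+\Gamma(z,z',z)+\Gamma(z',z,z)=3(Q_0-Q_J)+2k_{h_J}+k_{h_J}^2=3Q_0.$$

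This vanishes outside $\mathcal E_2=\{|z-z'|<6h\}$. Let $\mathcal E_3$ be the set on which (A.6) is nonzero. Since $h_i\bar h_i=2^{-i}h\bar h$,

$$|\mathcal E_3|\le C\sum_{i<J}(h_{i+1}\bar h_i)^d+Ch_J^{2d}\le C(h\bar h)^d.$$

This proves (c).

*The fields.* Formula (A.6) is a sum of terms $\theta\,k(z,z')k'(z,z'')$, with at most two terms for each $i\le J$. In each term $|\theta|\le3/2$, the factor $k=\sum a_\iota b_\iota$ is an $r$-kernel, and $k'=\sum a'_{\iota'}b'_{\iota'}$ is an $r'$-kernel. The scales satisfy

$$h\le r\le r'\le\bar h,\qquad r'r^2\ge2^i\bar hh^2/16.\tag{A.7}$$

By Gaussian quadrature and scaling, there is a law on $[-1,1]$ whose first $4K$ moments are those of $N(0,v)$ for some $v>0$. For one term and one index $\iota'$, take independent variables $\varepsilon,\varepsilon_\iota,\varepsilon'_\iota$ with this law and define

$$V^\pm=\pm\alpha'\varepsilon\,b'_{\iota'}+\alpha\sum_\iota\Big\{\varepsilon_\iota\,a'_{\iota'}a_\iota+\big(\varepsilon\varepsilon_\iota+\sqrt{1-\varepsilon^2}\,\varepsilon'_\iota\big)b_\iota\Big\}.$$

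The sum runs over those $\iota$ whose cube meets the cube of $\iota'$.

For a function $b$ write $b[t]=\sum_it_ib(z_i)$, and put $Q[t]=\sum_\iota(a'_{\iota'}a_\iota)[t]\,b_\iota[t]$. Given $\varepsilon$, the two random coefficients with index $\iota$ have, up to order $4K$, the moments of a centered normal pair with variances $v$ and covariance $v\varepsilon$. Average first over these pairs and then over $\varepsilon$. Up to degree $4K$, the logarithm of the moment generating function of $V^\pm$ is then

$$\frac v2\big(\pm\alpha'b'_{\iota'}[t]+v\alpha^2Q[t]\big)^2+\text{a quadratic form that does not depend on the sign}.$$

The difference between the two signs is $2v^2\alpha'\alpha^2\,b'_{\iota'}[t]\,Q[t]$.

Choose $\alpha=\varsigma r^s$ and $\alpha'=\varsigma r'^s$, where $\varsigma^3=\theta\tau/(2v^2r'^sr^{2s})$. Let $U^\pm$ be the sum of independent fields $V^\pm$ over all $\iota'$ and all terms. Then (b) holds.

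By (A.7), $|\varsigma|\le Cc^{1/3}2^{-is/3}$. The field belonging to one term has $C^s$ norm at most $C|\varsigma|$, and its derivatives of order $j$ are at most $C|\varsigma|\bar h^sh^{-j}$. Summing over $i$ and taking $c$ small gives the bounds in (a). Each $V^\pm$ is supported in a cube of side $C\bar h$, which gives the range. □

Lemma A.3 will be used in the following form. Let $\Psi$ be a function of $j$ variables whose derivatives up to order $4K+1$ are bounded by $C^j$ on $[-\bar h^s,\bar h^s]^j$. Write $U^\pm$ also for the vectors of values at $z_1,\dots,z_j$. Then

$$E\Psi(U^-)=\sum_{k=0}^K\frac{(-\tau)^k}{k!}E\{\Gamma(\partial)^k\Psi\}(U^+)+O(C^j\bar h^{s(K+1)}).\tag{A.8}$$

Indeed, for a polynomial of degree at most $4K$, part (b) gives the identity exactly with the full exponential series. The terms with $k>K$ are $O(C^j\tau^{K+1})$. Apply this to the Taylor polynomial of $\Psi$ of degree $4K$ at zero. The remainder and its derivatives up to order $3K$ are $O(C^j\bar h^{s(K+1)})$.

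The second lemma converts the third cumulant into a change of $f$, to arbitrary order.

**Lemma A.4.** *Let $\kappa(t)=At+A_0$, let $\vartheta$ be uniform on $[0,2\pi]$, and fix $K\ge1$. Put*

$$t_\tau=t+\frac{\tau\kappa(t)^2}{1-A\tau\kappa(t)},\qquad S(t,u)=EH(t_\tau+u+\sigma\cos\vartheta).$$

*If $\sigma>0$ and $\tau/\sigma^2>0$ are small enough, there is a smooth function $\Omega(\vartheta,u)$, $2\pi$-periodic in $\vartheta$, whose derivatives of each order are bounded uniformly in $\sigma$ and $\tau$, such that for $|t|,|u|\le L/2$*

$$EH\{t+u+\sigma\Omega(\vartheta,u)\}=\sum_{k=0}^K\frac{(-\tau)^k}{k!}\partial_u^{3k}S(t,u)+O(\sigma^{K+1}),\tag{A.9}$$

$$\Omega(\vartheta,u)=\cos\vartheta+O(\tau/\sigma^2),\qquad \sigma E\,\Omega(\vartheta,u)=O(\tau).\tag{A.10}$$

**Proof.** Write $\partial=\partial_u$ and

$$\mathcal L=(\partial-Au)^2\partial=\partial^3+\mathcal M,\qquad \mathcal M=-2Au\,\partial^2+(A^2u^2-A)\,\partial.$$

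We have $(\partial-Au)H'(t+u)=\kappa(t)H'(t+u)$ and $dt_\tau/d\tau=\kappa(t_\tau)^2$. Therefore $\partial_\tau H(t_\tau+u)=\mathcal LH(t_\tau+u)$, and the Taylor series of $H(t_\tau+u)$ in $\tau$ is $e^{\tau\mathcal L}H(t+u)$.

Define the formal series

$$\mathcal T=e^{-\tau\partial^3}e^{\tau\mathcal L}=I+\sum_{k\ge1}\tau^k\mathcal T_k .$$

Each $\mathcal T_k$ is a differential operator with polynomial coefficients that annihilates constants. We claim that its order is at most $2k$. Indeed, $d\mathcal T/d\tau=\mathcal M_\tau\mathcal T$, where $\mathcal M_\tau=e^{-\tau\partial^3}\mathcal Me^{\tau\partial^3}$ is obtained from $\mathcal M$ by replacing $u$ with $u-3\tau\partial^2$. So $\mathcal M_\tau$ is quadratic in $\tau$, and the coefficients of $1,\tau,\tau^2$ have orders at most $2,4,5$. The claim follows by induction.

Let $\mu_i=E\cos^i\vartheta$ and $\mathcal N=\sum_{i=0}^K\mu_i\sigma^i\partial^i/i!$. Since $\mathcal N$ commutes with $\partial$ and $\tau\le\sigma$, the sum in (A.9) equals

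$$\mathcal N\Big(I+\sum_{k=1}^K\tau^k\mathcal T_k\Big)H(t+u)+O(\sigma^{K+1}).\tag{A.11}$$

Write

$$\mathcal N\sum_{k=1}^K\tau^k\mathcal T_k=\sum_{j=1}^{3K}\delta_j(u)\frac{\sigma^j\partial^j}{j!}.$$

A term $\sigma^i\tau^k\partial^i\mathcal T_k$ contributes only to orders $j\le i+2k$, and for these $\sigma^i\tau^k\le\sigma^j\,\tau/\sigma^2$. Hence the $\delta_j$ are polynomials of bounded degree with coefficients $O(\tau/\sigma^2)$. Every term contains a factor $\tau$, so also $\sigma\delta_1=O(\tau)$.

Consider the map from $(b_0,\dots,b_{3K-1})$ to the first $3K$ moments of $\cos\vartheta+\sum_ib_i\cos^i\vartheta$. Its Jacobian at zero has entries $j\mu_{j-1+i}$. Up to a diagonal factor this is the Gram matrix of the powers of $\cos\vartheta$, so it is invertible.

By the inverse function theorem we can choose smooth $b_i(u)=O(\tau/\sigma^2)$ such that $\Omega=\cos\vartheta+\sum_ib_i(u)\cos^i\vartheta$ has moments $\mu_j+\delta_j(u)$ for $1\le j\le3K$. This gives (A.10). Taylor expansion to order $3K$ shows that the left side of (A.9) equals (A.11). □

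**Proof of Theorem 3.** It suffices to prove the bound for each term of (2) separately. Since $r_n\ge n^{-1/2}$, the term $\lambda_n^4$ matters only for $\gamma<1/4$, and $\lambda_n^5$ only for $\gamma<1/6$.

*The term $r_n$.* This is the argument of Ingster (1993). Let $g=0$, and let $f=0$ under the null. Under the alternative take $f=G\{H(0)+v\}$, where

$$v(x)=cN_0^{-\beta}\sum_{j=0}^{N_0-1}\varepsilon_j\psi_0(N_0x-j).$$

Here the $\varepsilon_j$ are independent random signs, and $\psi_0\ne0$ is smooth with compact support in $(0,1)$. For small $c$, A1 holds. Moreover $f^{(\nu)}=G'\{H(0)\}v^{(\nu)}+O(N_0^{\nu-2\beta})$ has norm of order $r_n$.

The second moment of the likelihood ratio is $E(1+\sum_j\varepsilon_j\varepsilon_j't_j)^n$, where the $\varepsilon_j'$ are independent copies and $0\le t_j\le Cc^2N_0^{-2\beta-1}$. It is at most $\exp(n^2\sum_jt_j^2/2)\le\exp(Cc^4)$, which is close to one for small $c$.

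*Type III.* By analyticity there is $t_0$ with $|t_0|<L/4$ and $\kappa''(t_0)\ne0$. Take $p(x)=t_0+c'x^{\nu-1}$ with $c'>0$ and $\|p\|_{C^\beta}\le L/2$. The Taylor coefficient of $\kappa\circ p$ of degree $2\nu-2\ge\nu$ is nonzero, so $(\kappa\circ p)^{(\nu)}\not\equiv0$.

Use (A.5) with $h^d=n^{-2/(1+4\gamma)}$, and put $\sigma=ch^s$. The priors are

$$\text{null: } f=p,\ \ g=\sigma\cos\vartheta;\qquad\text{alternative: } f=G\{EH(p+\sigma\cos\vartheta)\},\ \ g=0.$$

Under the alternative, $f=p+\sigma^2\kappa(p)/4+O(\sigma^3)$, also after differentiation. So A1 holds for small $c$, and $\|f^{(\nu)}\|$ has order $\sigma^2=c^2\lambda_n^4$.

Take $R=6h$, so that $nR^d\to0$, and $\mathcal E_2=\{|z-z'|<6h\}$. The two laws agree on clusters of size one. On a cluster of size $j$, both outcome probabilities are within $C^j\sigma^2$ of the one for $f=p$, $g=0$, because $E\cos\vartheta=0$. Lemma A.2 bounds the squared Hellinger distance by $C\sigma^4n^2h^d=Cc^4$.

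*Type II.* Fix $K\ge1/\gamma$ and put

$$\bar h^d=\frac{b_1}n,\qquad h^d=n^{-(2-2\gamma)/(1+4\gamma)},\qquad \sigma=b_2h^s,\qquad \tau=b_3\bar h^sh^{2s}=b_3b_1^\gamma\lambda_n^5,$$

where $b_1,b_2,b_3\in(0,1)$ are small constants. Since $\gamma<1/6$, we have $h/\bar h\to0$. Also $\tau/\sigma^2\to0$, and $\bar h^{s(K+1)}\le1/n\le\tau$ for large $n$.

Take $p=c'x^{\nu-1}$ with $c'>0$ and $\|p\|_{C^\beta}\le L/2$. Let $p_\tau(x)$ be the value of $t_\tau$ at $t=p(x)$. Let $U^\pm$ be the fields of Lemma A.3, and let $\vartheta$ be an independent phase (A.5). The priors are

$$\text{null: } f=p,\ \ g=U^++\sigma\Omega(\vartheta,U^+);\qquad\text{alternative: } f=p_\tau,\ \ g=U^-+\sigma\cos\vartheta.$$

The terms with factor $\sigma$ have derivatives of order $j\le\lceil s\rceil$ bounded by $C\sigma h^{-j}$. So A1 holds for small $b_2$ and large $n$. We have $p_\tau=p+\tau\kappa(p)^2+O(\tau^2)$, also after differentiation, and $\kappa(p)^2$ has degree $2\nu-2\ge\nu$ because $A\ne0$. Hence $\|p_\tau^{(\nu)}\|$ has order $\lambda_n^5$.

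Both fields have range $R=C\bar h$. We use the sets $\mathcal E_2,\mathcal E_3$ of Lemma A.3. Fix a cluster of size $j$ and an outcome $y\in\{0,1\}^j$. Write $H^{[1]}=H$ and $H^{[0]}=1-H$, and similarly for $S$.

Suppose first that the cluster is not exceptional. Then its phases are independent. Put $\Psi(u)=\prod_iS^{[y_i]}\{p(X_i),u_i\}$. Under the alternative the outcome has probability $E\Psi(U^-)$. Under the null, condition on $U^+$, apply (A.9) to each factor and multiply out. The probability is

$$\sum_{k=0}^K\frac{(-\tau)^k}{k!}E\Big\{\Big(\sum_i\partial_i^3\Big)^k\Psi\Big\}(U^+)+O(C^j\sigma^{K+1}).$$

By Lemma A.3(c) and (A.8), the two probabilities differ by $O(C^j/n)$.

Now let the cluster be arbitrary, and put $\Psi_0(u)=\prod_iH^{[y_i]}\{p(X_i)+u_i\}$. By the first part of (A.10),

$$\Psi_0(U^++\sigma\Omega)-\Psi_0(U^++\sigma\cos\vartheta)=\sigma\nabla\Psi_0(U^+)\cdot(\Omega-\cos\vartheta)+O(C^j\tau).$$

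By the second part, the conditional expectation of the right side given $U^+$ is $O(C^j\tau)$. Next, (A.8) applied conditionally on $\vartheta$ shows that replacing $U^+$ by $U^-$ costs $O(C^j\tau)$. Replacing $p$ by $p_\tau$ costs the same. Thus the two probabilities differ by $O(C^j\tau)$.

For large $n$ the constants in these two bounds do not depend on $b_1,b_2,b_3$. We may therefore choose $b_1$ so small that Lemma A.2 applies. The squared Hellinger distance is then at most

$$C\{n^{-1}+\tau^2n^2h^d(1+n\bar h^d)\}\le C(n^{-1}+b_3^2),$$

which is arbitrarily small for small $b_3$ and large $n$. □

## References

Aronow, P.M., Lopatto, P., 2026. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bickel, P.J., Ritov, Y., 1988. Estimating integrated squared density derivatives: sharp best order of convergence estimates. Sankhyā Ser. A 50, 381–393.

Birgé, L., Massart, P., 1995. Estimation of integral functionals of a density. Ann. Statist. 23, 11–29.

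Dobriban, E., Mukherjee, R., Robins, J.M., Wang, Z., 2026. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Fan, J., Jiang, J., 2005. Nonparametric inferences for additive models. J. Amer. Statist. Assoc. 100, 890–907.

Foster, D.J., Syrgkanis, V., 2023. Orthogonal statistical learning. Ann. Statist. 51, 879–908.

Gail, M.H., Wieand, S., Piantadosi, S., 1984. Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. Biometrika 71, 431–444.

Gregory, K., Mammen, E., Wahl, M., 2021. Statistical inference in sparse high-dimensional additive models. Ann. Statist. 49, 1514–1536.

Härdle, W., Huet, S., Mammen, E., Sperlich, S., 2004. Bootstrap inference in semiparametric generalized additive models. Econom. Theory 20, 265–300.

Horowitz, J.L., Mammen, E., 2004. Nonparametric estimation of an additive model with a link function. Ann. Statist. 32, 2412–2443.

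Ingster, Yu.I., 1993. Asymptotically minimax hypothesis testing for nonparametric alternatives I–III. Math. Methods Statist. 2, 85–114, 171–189, 249–268.

Kerkyacharian, G., Picard, D., 1996. Estimating nonquadratic functionals of a density using Haar wavelets. Ann. Statist. 24, 485–507.

Liu, M., Zhang, Y., Zhou, D., 2021. Double/debiased machine learning for logistic partially linear model. Econom. J. 24, 559–588.

Robins, J., Li, L., Tchetgen, E., van der Vaart, A., 2008. Higher order influence functions and minimax estimation of nonlinear functionals. In: Probability and Statistics: Essays in Honor of David A. Freedman. IMS Collections 2, pp. 335–421.

Shen, Y., Gao, C., Witten, D., Han, F., 2020. Optimal estimation of variance in nonparametric regression with random design. Ann. Statist. 48, 3589–3618.

Wahl, M., 2014. A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.

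Wang, L., Brown, L.D., Cai, T.T., Levine, M., 2008. Effect of mean on variance function estimation in nonparametric regression. Ann. Statist. 36, 646–664.

Yang, L., Sperlich, S., Härdle, W., 2003. Derivative estimation and testing in generalized additive models. J. Statist. Plann. Inference 115, 521–542.

Zeger, S.L., Liang, K.-Y., Albert, P.S., 1988. Models for longitudinal data: a generalized estimating equation approach. Biometrics 44, 1049–1060.
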